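# Capacity planning with an indifferent market: Three optimistic models, three complexity classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

In trilevel capacity planning, two producers expand in turn and a market then assigns its demand at least cost. Florensa et al. defined three optimistic ways of resolving the ties of the market. We show that this choice alone can determine the complexity of the problem. Suppose that all plants quote the same price, that each plant may add divisible capacity in prescribed periods, and that margins may vary over time and have either sign. Then the *Strategically Optimistic* problem is a linear program, the *Sequentially Optimistic* problem is NP-complete, and the *Hierarchically Optimistic* problem is $\Sigma_2^p$-complete. With one customer, this separation holds for three plants and disappears for one plant per firm. We also classify all rules that break ties by a fixed weighted sum of the two profits. With binary expansions and arbitrarily many plants, the strategic problem is a single compact MILP, while the hierarchical problem remains $\Sigma_2^p$-hard.

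*Keywords:* Multilevel programming, degeneracy, capacity expansion, polynomial hierarchy.

## 1. Introduction

When two suppliers of a commodity match each other's prices, customers do not care who serves them. The suppliers do care: each wants the profitable orders and would rather leave the others to its rival. A planning model for such a market must therefore say how ties are resolved. We ask how this modeling decision limits the reformulations and algorithms that can exist.

The answer has three parts: reformulations where they are possible, lower bounds that match them, and a study of the assumptions behind the bounds. The following subsections relate these results to earlier work.

### 1.1. Competitive capacity planning

Garcia-Herreros et al. [9] studied a producer facing a rational market. Florensa et al. [8] added a rational competitor and observed that optimism is ambiguous with three levels. The market may favor the competitor (*Sequential*), favor the leader (*Hierarchical*), or let the leader use its ties as threats and rewards (*Strategic*).

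Their first algorithm targets the sequential solution and, with additional steps, the hierarchical one. Their second, based on column-and-constraint generation [15], targets the strategic solution. They give no complexity comparison of the three problems. We provide one for uniform prices. The model with the most involved definition turns out to be the easiest, and the two models that share an algorithm are complete for different classes.

### 1.2. Complexity of multilevel programming

Linear programming with $k$ levels is $\Sigma_{k-1}^p$-hard [10, 3]. Membership was proved by Buchheim [4] for $k=2$ and by Sugishita and Carvalho [14] in general. The completeness theorem of [14] concerns general constraint matrices and the sequential convention. The bilevel case stays hard with one leader variable [13].

Tie-breaking is known to matter when optimism is compared with pessimism. Ketkov and Prokopyev [11] separate the two for bilevel programs in fixed dimensions, and Aussel et al. [2] relate pessimistic multi-follower games to trilevel programs. To our knowledge, no complexity separation among the three *optimistic* models was known. Ours uses a third level that only splits each period's demand among three plants.

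### 1.3. Proof techniques

The strategic reformulation uses the classical idea of deterring deviations by the harshest available punishment; see, for example, Abreu [1]. The $\Sigma_2^p$ bound starts from the Subset-Sum-Interval problem of Eggermont and Woeginger [7], which has been used for bilevel knapsacks [5] and for games among Stackelberg leaders [6]. Our firms have neither integer variables nor budget constraints, so both must be simulated through the order in which the market fills the plants.

Sections 2 and 3 give the model and the main theorem. Section 4 contains the upper bounds and common tools, and Sections 5 and 6 contain the two main constructions. Section 7 examines the assumptions, and Section 8 concludes.

## 2. Problem and model description

We use the model of [8] with all plants open, so opening and maintenance costs are constants and are omitted. The leader (she) owns the plants $I_{\mathcal L}$ and the competitor (he) owns $I_{\mathcal C}$. The sets of all plants, customers and periods are $I$, $J$ and $T$.

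Plant $i$ has initial capacity $C_i\ge0$ and increment $H_i\ge0$, and may expand in the periods $T_i\subseteq T$. Its capacity is

$$c_{t,i}=C_i+H_i\sum_{t'\in T_i,\ t'\le t}x_{t',i}. \tag{1}$$

Expansions are *binary* if $x_{t,i}\in\{0,1\}$, as in [8], and *divisible* if $x_{t,i}\in[0,1]$. They are divisible unless stated otherwise. The instances in [8] also restrict the expansion periods; we let the restriction depend on the plant.

Given the plans $x_{\mathcal L}$ and $x_{\mathcal C}$, the market selects a cheapest assignment in

$$\Omega(x_{\mathcal L},x_{\mathcal C})=\Big\{y\ge0:\ \sum_i y_{t,i,j}=D_{t,j}\ \ \forall t,j,\quad \sum_j y_{t,i,j}\le c_{t,i}\ \ \forall t,i\Big\}. \tag{2}$$

As in [8], the initial capacity covers the demand: $\sum_jD_{t,j}\le\sum_iC_i$ for all $t$. The profit of firm $f\in\{\mathcal L,\mathcal C\}$ is

$$NPV_f(x_f,y)=\sum_{i\in I_f}\Big(\sum_{t,j}m_{t,i,j}\,y_{t,i,j}-\sum_{t\in T_i}E_{t,i}\,x_{t,i}\Big). \tag{3}$$

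Here $E_{t,i}\ge0$ is the expansion cost. The margin $m_{t,i,j}$ is the price minus the production and transportation costs. Margins may be negative, as some are in Instance 1 of [8].

**Assumption 1 (uniform price).** *In each period, all plants quote the same price to any given customer.*

This assumption is in force unless stated otherwise. It makes every point of $\Omega$ optimal for the market.

## 3. Degeneracy resolution and main result

**Definition 1.** Fix $w=(w_{\mathcal L},w_{\mathcal C})\in\mathbb Q^2$. Under *rule $w$*, the market lexicographically maximizes

$$\big(w_{\mathcal L}NPV_{\mathcal L}+w_{\mathcal C}NPV_{\mathcal C},\ \ NPV_{\mathcal C},\ \ NPV_{\mathcal L}\big) \tag{4}$$

over $\Omega$. The competitor observes $x_{\mathcal L}$ and maximizes his resulting profit, breaking his own ties in favor of the leader.

Rule $(0,1)$ is the *Sequentially Optimistic* model, and rule $(1,0)$ is the *Hierarchically Optimistic* model [8, Eqns. (23)–(26)]. Rule $(1,1)$ minimizes total operating cost, and rule $(-1,0)$ turns the market against the leader.

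**Definition 2** ([8, Eqn. (27)]). In the *Strategically Optimistic* model, the leader selects $x_{\mathcal L}$, $x_{\mathcal C}$ and $y\in\Omega(x_{\mathcal L},x_{\mathcal C})$ subject to

$$\forall\tilde x_{\mathcal C}\ \ \exists\tilde y\in\Omega(x_{\mathcal L},\tilde x_{\mathcal C}):\quad NPV_{\mathcal C}(x_{\mathcal C},y)\ge NPV_{\mathcal C}(\tilde x_{\mathcal C},\tilde y). \tag{5}$$

Complexity statements refer to deciding whether the leader can obtain at least a given value $\nu$. All data are rational and encoded in binary.

**Theorem 1.** *With a uniform price and divisible expansions, the following hold.*

*(a) The Strategically Optimistic problem is solved by one linear program of linear size.*

*(b) For each fixed $w$, the problem under rule $w$ is NP-complete if $w_{\mathcal L}=0$ and $\Sigma_2^p$-complete if $w_{\mathcal L}\neq0$.*

*(c) For the sequential model, and for every rule with $w_{\mathcal L}\ne0$ (including the hierarchical model), this hardness holds with one customer, one leader plant and two competitor plants.*

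*(d) With one customer and arbitrarily many plants, the sequential problem is strongly NP-hard and the hierarchical problem is strongly $\Sigma_2^p$-hard.*

The upper bounds are Props. 1 and 2. The lower bounds are Props. 4–6.

## 4. Reformulations and dispatch orders

### 4.1. One cut suffices for the strategic model

**Proposition 1.** *For divisible or binary expansions, the Strategically Optimistic problem is equivalent to*

$$\begin{aligned}\max\ \ &NPV_{\mathcal L}(x_{\mathcal L},y)\\ \text{s.t.}\ \ &y\in\Omega(x_{\mathcal L},x_{\mathcal C}),\quad \tilde y\in\Omega(x_{\mathcal L},0),\\ &NPV_{\mathcal C}(x_{\mathcal C},y)\ge NPV_{\mathcal C}(0,\tilde y).\end{aligned} \tag{6}$$

*Proof.* Taking $\tilde x_{\mathcal C}=0$ in Eqn. (5) gives the constraints of (6). Conversely, let $\tilde y$ satisfy (6), and let $\tilde x_{\mathcal C}$ be any plan. Expansion only enlarges $\Omega$, so $\tilde y\in\Omega(x_{\mathcal L},\tilde x_{\mathcal C})$. Since $E\ge0$, we have $NPV_{\mathcal C}(\tilde x_{\mathcal C},\tilde y)\le NPV_{\mathcal C}(0,\tilde y)$. Hence Eqn. (5) holds. □

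Thus the master problem of Algorithm 2 in [8] is exact once it contains the cut for the plan $x_{\mathcal C}=0$.

### 4.2. Upper bounds for the weighted rules

**Proposition 2.** *The problem under rule $w$ is in $\Sigma_2^p$. If $w_{\mathcal L}=0$, it is in NP.*

*Proof.* Scale the three objectives in Eqn. (4) to have integer coefficients in $y$, and call them $g_1,g_2,g_3$. Let $\rho\ge1$ be an integer bounding the $\ell_1$-norms of these coefficient vectors. By total unimodularity, each edge of $\Omega$ is parallel to a $\{0,\pm1\}$-vector. Along such a vector, each $g_h$ changes by an integer of absolute value at most $\rho$.

For $N=2\rho+1$, the objective $N^2g_1+Ng_2+g_3$ therefore orients every edge as the lexicographic order does, and has the same optimal face. Both profits are constant on that face. We obtain an ordinary optimistic trilevel linear program, whose threshold problem is in $\Sigma_2^p$ by [14, Theorem 1(i)].

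Now let $w_{\mathcal L}=0$. The last tie-break in Eqn. (4) can be left to the leader's own maximization.

If $w_{\mathcal C}\ge0$, the admissible pairs $(x_{\mathcal C},y)$ are the joint maximizers of $NPV_{\mathcal C}$. They are the optimal solutions of one LP.

If $w_{\mathcal C}<0$, then $y$ minimizes $NPV_{\mathcal C}$ over $\Omega$. By the proof of Prop. 1, this minimum is largest at $x_{\mathcal C}=0$. The admissible pairs are then described by the constraints of (6) together with optimality of $y$ in one LP.

In both cases, the parameters of the inner LP enter only its right-hand side. Guess its tight inequalities and set the other multipliers to zero. The optimality conditions, the remaining constraints and $NPV_{\mathcal L}\ge\nu$ then form a linear system, which can be checked in polynomial time. □

### 4.3. Dispatch orders and piecewise linear profits

All our constructions have one customer, so we drop the index $j$. Any margins can be realized with a constant price $P\ge\max|m_{t,i}|$, no transportation cost, and production costs $P-m_{t,i}$.

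**Definition 3.** The *score* of a plant with margin $m$ is $(w_{\mathcal L}m,0,m)$ if it belongs to the leader, and $(w_{\mathcal C}m,m,0)$ otherwise.

**Proposition 3.** *With one customer, rule $w$ fills the plants in each period in lexicographically decreasing order of score. The order among plants of equal score does not affect either profit.*

*Proof.* Moving demand to an unsaturated plant of higher score improves Eqn. (4). The last two entries of a score are the plant's unit contributions to the two profits. □

An *epoch* is a block of consecutive periods in which only the first period allows expansion. All periods of an epoch therefore see the same capacities.

We combine their profits as follows. Let $\varphi$ be continuous and piecewise linear on $[0,\Gamma]$, with pieces ending at $0<\theta_1<\dots<\theta_h=\Gamma$. Then

$$\varphi(z)=\varphi(0)+\sum_{l=1}^h\beta_l\min\{z,\theta_l\}, \tag{7}$$

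where $\beta_l$ is the slope before $\theta_l$ minus the slope after it, and the slope after $\Gamma$ is taken to be zero. The coefficients $\beta_l$ will serve as margins.

For positive integers $q_1,\dots,q_n$, we write $W_k=q_1+\dots+q_k$, $W_0=0$ and $W=W_n$. We also write $r^+=\max\{r,0\}$.

## 5. Construction 1: The competitor as a mirror

The capacity of a single plant records only the sum of its expansions. To let the leader's profit depend on each expansion separately, we make the competitor complete each one to a fixed total.

**Proposition 4.** *The Sequentially Optimistic problem is NP-hard with one customer, one leader plant and two competitor plants.*

*Proof.* We reduce from Subset Sum with items $q_1,\dots,q_n$ and target $\tau\le W$.

**Step 1: Plants and periods.** Let $\Gamma=2nW$. The leader's plant $L$ has initial capacity $\Gamma$. The competitor's plants 1 and 2 have initial capacities $0$ and $\Gamma$.

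There are $2n$ epochs. In epoch $2k-1$, plant $L$ may add $u_k\in[0,W]$ at no cost. In epoch $2k$, plant 1 may add $v_k\in[0,W]$. Plant 2 never expands. Let $a_e$ and $b_e$ be the capacities added to $L$ and to plant 1 through epoch $e$. Then $a_e+b_e\le\Gamma$.

Every period has demand $\Gamma+\theta$ with $\theta\in[0,\Gamma]$, so the initial capacity suffices. Prop. 3 gives the following profits.

| Type | Margins $(L,1,2)$ | Order | Leader | Competitor |
|---|---|---|---|---|
| I | $(\beta,1,-1)$ | $1,L,2$ | $\beta(\Gamma-b+\min\{a+b,\theta\})$ | $b-(\theta-a-b)^+$ |
| II | $(\beta,-1,-1)$ | $L$ first | $\beta(\Gamma+\min\{a,\theta\})$ | $-(\theta-a)^+$ |
| III | $(0,0,-2K)$ | 2 last | $0$ | $-2K(\theta-a-b)^+$ |

By Eqn. (7), periods of type II give the leader any continuous piecewise linear function of $a$, up to a constant. Periods of type I do the same for $a+b$, because one extra period with $\theta=0$ and margin $-\sum_l\beta_l$ cancels the terms $\Gamma-b$.

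In epoch $2k-1$, use type I to give her

$$-\operatorname{dist}\big(a+b,\ \{(k-1)W,\ (k-1)W+q_k\}\big).$$

In epoch $2n$, use type II to give her $-|a-\tau|$.

Let $\ell$ be the number of type I periods, and set $K=2\ell+1$. In every epoch $2k$, include one type III period with $\theta=kW$. Charge $K(n-k+1)$ per unit of $v_k$, so that the competitor's expansion cost is $K\sum_kb_{2k}$. There are $O(n)$ periods in total.

**Step 2: The rational reaction.** We have

$$-2K(kW-a-b)^+-Kb=-K|a+b-kW|+K(a-kW).$$

Up to terms that he cannot influence, the competitor therefore earns

$$-K\sum_{k=1}^n|a_{2k}+b_{2k}-kW|+g, \tag{8}$$

where $g$ is his profit from the type I periods.

The feasible plan $v_k=W-u_k$ makes the sum in Eqn. (8) vanish. Denote its capacities by $b^*$. Any other plan has $\delta=\sum_k|b_{2k}-b^*_{2k}|>0$ and loses $K\delta$ in the first term. It gains at most $2\ell\delta$ in $g$, because each type I profit is 2-Lipschitz in $b$, with $b_1=0$ and $b_{2k+1}=b_{2k}$. Hence $v_k=W-u_k$ is his unique best response.

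**Step 3: The leader's value.** Under this response, $a+b=(k-1)W+u_k$ in epoch $2k-1$. For a constant $\nu$ computable in polynomial time, the leader earns

$$\nu-\sum_k\operatorname{dist}(u_k,\{0,q_k\})-\Big|\sum_ku_k-\tau\Big|.$$

She can obtain $\nu$ exactly when $\tau$ is a subset sum. □

## 6. Construction 2: Forcing discrete decisions on the competitor

When $w_{\mathcal L}\neq0$, a suitable margin puts the leader last in the dispatch order, whatever the competitor's margins are. He can then be forced to use his capacity at a loss, which makes his problem nonconvex.

We use the following result [7]. *Given positive integers $q_1,\dots,q_n$ and $R<R'$, it is $\Sigma_2^p$-complete to decide whether some integer in $[R,R']$ is not a subset sum.* We may assume $R'\le W$, since otherwise the answer is yes.

**Proposition 5.** *For each fixed $w$ with $w_{\mathcal L}\ne0$, the problem is $\Sigma_2^p$-hard with one customer, one leader plant and two competitor plants. This holds even if the leader has a single expansion variable.*

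*Proof.* Put $\sigma=\operatorname{sign}(w_{\mathcal L})$, $\Gamma=2W(2n+1)$ and $K=8W$.

**Step 1: Plants and periods.** Plants $L$, 1 and 2 have initial capacities $\Gamma$, $0$ and $\Gamma$. In the first period, the leader may add $a\in[0,R'-R]$ at no cost. This selects a real target $\tau=R'-a\in[R,R']$.

There are $2n+1$ epochs. In each, the competitor may add up to $2W$ units, to plant 1 in odd epochs and to plant 2 in even epochs. Let $z_e\le\Gamma$ be his total added capacity through epoch $e$. Write $z_0=0$ and $z=z_{2n+1}$. The final capacity of plant 1 is

$$b=\sum_{e\text{ odd}}(z_e-z_{e-1}). \tag{9}$$

Demands are again $\Gamma+\theta$ with $\theta\in[0,\Gamma]$. We use the following periods, of which types V and VI occur only in the last epoch. The constant $M>0$ is chosen in Step 4.

| Type | Margins $(L,1,2)$ | Order | Competitor |
|---|---|---|---|
| IV | $\big((w_{\mathcal C}\beta-1)/w_{\mathcal L},\ \beta,\ \beta\big)$ | $L$ last | $\beta(\Gamma+\min\{z_e,\theta\})$ |
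| V, if $w_{\mathcal C}\ge0$ | $(1/w_{\mathcal L},\ 0,\ -K)$ | $L,1,2$ | $-K(\theta-a-b)^+$ |
| V, if $w_{\mathcal C}<0$ | $\big(-3Kw_{\mathcal C}/(2w_{\mathcal L}),\ -2K,\ -K\big)$ | $1,L,2$ | $-K(\theta-a-b)^+-2Kb$ |
| VI | $(-\sigma M,\ 0,\ 0)$ | $L$ last | $0$ |

The orders follow from Prop. 3. Write the type V profit as $-K(\theta-a-b)^+-\kappa b$, where $\kappa\in\{0,2K\}$. For $k\le n$, define

$$Z_{2k-1}=\{W_{k-1},W_k\},\qquad Z_{2k}=\{W_k\}, \tag{10}$$

and let $Z_{2n+1}=\{2W+\sigma d:\ 0\le d\le W\}$. The instance consists of:

- type IV periods giving the competitor $-K\operatorname{dist}(z_e,Z_e)$ in each epoch $e$, up to a constant;
- further type IV periods giving him $2\kappa z-|z-2W|$ in the last epoch, up to a constant;
- two type V periods, with $\theta^\pm=W+R'\pm\frac12$;
- one type VI period, with $\theta=\Gamma$;
- unit expansion costs $K$ at plant 1 and $2\kappa$ at plant 2.

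By Eqn. (7), this takes $O(n)$ periods. The linear terms in the competitor's profit add up to

$$-2\kappa b+2\kappa z-Kb-2\kappa(z-b)=-Kb.$$

Now apply the identity

$$\operatorname{dist}(r,[\theta^-,\theta^+])=(\theta^--r)^++(\theta^+-r)^++r-\theta^+ \tag{11}$$

with $r=a+b$. Up to terms that he cannot influence, his profit is $-\Phi$, where

$$\Phi=K\Delta+|z-2W|,\qquad \Delta=\sum_{e=1}^{2n+1}\operatorname{dist}(z_e,Z_e)+\operatorname{dist}\big(b-W-\tau,\ [-\tfrac12,\tfrac12]\big). \tag{12}$$

For every subset with sum $s$ and every $d\in[0,W]$, he has a *regular plan*. It adds $q_k$ in epoch $2k-1$ if item $k$ is selected, and in epoch $2k$ otherwise. It adds $W+\sigma d$ in the last epoch. This plan has $z_e\in Z_e$ for all $e$ and $b=s+W+\sigma d$. Its cost is

$$\Phi=K\operatorname{dist}\big(s+\sigma d-\tau,\ [-\tfrac12,\tfrac12]\big)+d. \tag{13}$$

**Step 2.** *If every integer in $[R,R']$ is a subset sum, then for every $a$, every best response has $z=2W$.*

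Take an integer $s\in[R,R']$ nearest to $\tau$, and take $d=0$. Eqn. (13) gives $\Phi=0$. Since $\Phi\ge|z-2W|$ for every plan, the claim follows.

**Step 3.** *If $\tau$ is an integer that is not a subset sum, every best response has $\sigma(z-2W)\ge\frac14$.*

Take the regular plan with $(s,d)=(0,\tau)$ if $\sigma=1$, and with $(s,d)=(W,W-\tau)$ if $\sigma=-1$. It has $\Phi\le W$. Every best response therefore has $\Delta\le W/K=\frac18$.

Round each $z_e$ of a best response to a nearest point $\hat z_e\in Z_e$, and write $\hat z_{2n+1}=2W+\sigma\hat d$. For $k\le n$, the difference $\hat z_{2k-1}-\hat z_{2k-2}$ is $0$ or $q_k$. Evaluating Eqn. (9) at $\hat z$ thus gives $\hat b=\hat s+W+\sigma\hat d$ for some subset sum $\hat s$.

Each $z_e$ occurs once in Eqn. (9), so $|b-\hat b|\le\sum_e\operatorname{dist}(z_e,Z_e)$. Hence

$$|\hat s+\sigma\hat d-\tau|\le\tfrac12+\Delta\le\tfrac58 .$$

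Because $|\hat s-\tau|\ge1$, we get $\hat d\ge\frac38$. It follows that $\sigma(z-2W)\ge\hat d-\Delta\ge\frac14$.

**Step 4: The leader's value.** In the type VI period she sells $\Gamma-z$ and earns

$$\nu_0+M\sigma(z-2W),\qquad \nu_0=-\sigma M(\Gamma-2W).$$

Her profit from all other periods has absolute value at most $\Lambda=2\Gamma\sum_t|m_{t,L}|$, where the sum runs over those periods. This bound does not depend on $M$. Set $M=8\Lambda+4$.

In a no-instance, Step 2 bounds her profit by $\nu_0+\Lambda$. In a yes-instance, she selects a missing integer, and Step 3 gives her at least $\nu_0+M/4-\Lambda=\nu_0+\Lambda+1$. All data are computable in polynomial time, so the threshold $\nu=\nu_0+\Lambda+1$ completes the reduction. □

**Remark.** Unless the polynomial hierarchy collapses, no polynomial-time procedure with access to a MILP solver computes the hierarchical value on these instances. Access to a solver for the divisible uniform-price sequential problem does not help either.

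## 7. Scope of the separation

### 7.1. Small numbers

The two constructions use large numbers. These can be traded for more plants. The proof is in Appendix A.

**Proposition 6.** *With one customer and arbitrarily many plants, every rule with $w_{\mathcal L}=0$ is strongly NP-hard, and the Hierarchically Optimistic problem is strongly $\Sigma_2^p$-hard.*

### 7.2. Binary expansions

**Proposition 7.** *Suppose that expansions are binary.*

*(a) The Strategically Optimistic problem is in NP. With arbitrarily many plants, every rule with $w_{\mathcal L}\ne0$ is $\Sigma_2^p$-hard, even with one customer.*

*(b) If the number of competitor plants is fixed, the problem under every rule $w$ is in NP.*

*Proof.* (a) The first claim follows from Prop. 1. For the second, consider an expansion of at most $H$ units in Construction 2, and let $h=\lfloor\log_2H\rfloor$. Replace it by new, initially empty plants with increments $1,2,\dots,2^{h-1}$ and $H-2^h+1$. Give them the same owner, margins, unit cost and expansion period.

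Their binary decisions produce exactly the integers in $[0,H]$, and by Prop. 3 they act as part of the original plant. The plans exhibited in Steps 2–4 are integral, and the other estimates hold for all plans. The proof therefore applies unchanged.

(b) Guess $x_{\mathcal L}$. A state of the competitor consists of the period and the number of expansions made at each of his plants. There are polynomially many states, and the profits of each transition are computable by linear programming. His response is a lexicographically longest path for $(NPV_{\mathcal C},NPV_{\mathcal L})$ in this acyclic graph. □

For three plants, relaxing integrality thus takes the hierarchical problem from membership in NP to $\Sigma_2^p$-completeness.

### 7.3. Assumptions that cannot be dropped

**Proposition 8.** *With divisible expansions, the leader's value is computable in polynomial time:*

*(a) under every rule $w$, if there is one customer and one plant per firm;*

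*(b) under the sequential and hierarchical models, if all margins are positive.*

*Proof.* (a) In each period, the first plant in the dispatch order sells $\min\{c_t,D_t\}$, where $c_t$ is its capacity. The other plant sells the rest. Each profit is therefore a function of $x_{\mathcal L}$ plus a function of $x_{\mathcal C}$. The leader maximizes her $x_{\mathcal L}$-term. Independently, the competitor lexicographically maximizes the $x_{\mathcal C}$-terms of $(NPV_{\mathcal C},NPV_{\mathcal L})$.

In either problem, the objectives are linear on each cell cut out by the hyperplanes $c_t=D_t$. Some vertex of a cell is thus optimal. At a vertex, each $c_t$ is linked to the initial capacity $C$, or to some $c_{t'}=D_{t'}$, by a chain of increments equal to $0$ or $H$. Consequently,

$$c_t\in\{C,D_1,\dots,D_{|T|}\}+H\cdot\{-|T|,\dots,|T|\}.$$

A longest-path computation over these values solves both problems.

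(b) Let the favored firm maximize its own profit, treating the demands as upper bounds. It exhausts either its capacity or the total demand, so the other firm can always serve the remainder. Its profit is therefore independent of the other firm's plan.

The hierarchical value is then the maximum of $NPV_{\mathcal L}$ subject to $y\in\Omega$, which is an LP. In the sequential model, the competitor's optimal value $v^*$ is given by an LP and does not depend on $x_{\mathcal L}$. It suffices to add $NPV_{\mathcal C}\ge v^*$ to the leader's LP. □

**Remark.** The tractability of the strategic model does not extend to nearly uniform prices. Take Construction 2 with $w=(1,0)$ and any rational $\varepsilon>0$. Reproduce its dispatch orders with distinct prices in $[P,P+\varepsilon]$, and adjust production costs to preserve the margins. The market response is now unique, so the three optimistic models coincide and all are $\Sigma_2^p$-hard.

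## 8. Conclusions and future work

For uniform prices and divisible capacity, Theorem 1 determines how far each optimistic model can be reformulated. The strategic model reduces to an LP. The sequential model reduces to a bilevel LP, but has no polynomial-time algorithm unless P = NP. The hierarchical model is as hard as general trilevel linear programming. A gap between the strategic and hierarchical models persists with the binary expansions of [8].

These are worst-case results, and the constructions rely on strongly varying production costs. We have not determined whether the separation survives stationary costs, or whether strong hardness holds with a fixed number of plants. Nonlinear rules, such as sharing demand in proportion to capacity, also remain to be classified.

## Appendix A. Proof of Prop. 6

Let $\phi$ be a 3-CNF formula with $n$ variables, and put $\Gamma=2n+1$. Create one initially empty plant for each literal. The plants of the positive and negative literals of variable $k$ may add up to one unit in epochs $2k-1$ and $2k$, respectively.

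Let $z_e$ be the total capacity of these plants in epoch $e\le 2n$. Let $b(A)$ be the capacity of the plants in a set $A$ of literals. Take the sets $Z_e$ of Eqn. (10) with all $q_k=1$, and put

$$\Delta_1=\sum_{e\le2n}\operatorname{dist}(z_e,Z_e).$$

Every truth assignment gives a plan with $\Delta_1=0$. Conversely, rounding each $z_e$ to $Z_e$ gives an assignment whose literal indicator vector is within $\ell_1$-distance $2\Delta_1$ of the capacities.

**Step 1: Rules with $w_{\mathcal L}=0$.** The leader owns the literal plants and expands at no cost. The competitor has one plant of capacity $\Gamma$ that cannot expand. Its margin is $-1$ if $w_{\mathcal C}\ge0$ and $+1$ otherwise, so it is always last.

A period with demand $\theta\le\Gamma$ and equal leader margins $\beta$ gives her $\beta\min\{z_e,\theta\}$. By Eqn. (7), such periods give her $-\Delta_1$, up to a constant. For each clause $A$, add a final period with demand 1, margin 1 on $A$ and margin 0 on her other plants. Her profit is

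$$\nu-\Delta_1-\sum_A(1-b(A))^+$$

for a known constant $\nu$. It reaches $\nu$ exactly when $\phi$ is satisfiable.

**Step 2: The hierarchical instance.** It is $\Sigma_2^p$-complete to decide whether some assignment of the first $p$ variables has no satisfying extension [12].

The competitor now owns the literal plants and a fixed plant of capacity $\Gamma$. He also owns an empty extra plant, which may add $d\in[0,1]$ at cost $d$ in epoch $2n+1$. The leader has one plant of initial capacity $\Gamma$. For each $k\le p$, it may add $u_k\in[0,1]$ at no cost in epoch $2k$.

Write $a_k=u_1+\dots+u_k$ and $a_0=0$. Let $N_k$ contain the negative literals of variables $1,\dots,k$, and put $K=8$. Give the competitor the following profits, up to terms that he cannot influence.

- Type IV periods give him $-K\Delta_1$.
- For $k\le p$, epoch $2k$ has two periods with demands $\Gamma+k\pm\frac12$. The margins are 1 for the leader, 0 on $N_k$, and $-K$ on his other plants. Add $K$ to the unit expansion cost of every plant in $N_k$. By Eqn. (11), he obtains $-K\operatorname{dist}\big(a_k+b(N_k),[k-\frac12,k+\frac12]\big)$.
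- For each clause $A$, the last epoch has a period with demand 1. The margins are $-1$ for the leader, 0 on $A$ and on the extra plant, and $-K$ elsewhere. He obtains $-K(1-b(A)-d)^+$.

He therefore minimizes $K\Delta+d$, where $\Delta$ is the sum of $\Delta_1$, the interval distances and the clause deficits. Let $z=z_{2n}+d$ be his total added capacity.

**Step 3: Correctness.** Suppose that every assignment of the first $p$ variables has a satisfying extension. For any $u$, set variable $k\le p$ to

$$\lfloor a_k+\tfrac12\rfloor-\lfloor a_{k-1}+\tfrac12\rfloor\in\{0,1\},$$

and extend this to a satisfying assignment. The corresponding plan with $d=0$ has $\Delta=0$. Hence every best response has $z=n$.

Otherwise, let $u$ be an assignment with no satisfying extension. Any extension with $d=1$ has objective value 1, so every best response has $\Delta\le\frac18$. Its rounded capacities $\hat b$ satisfy

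$$|a_k+\hat b(N_k)-k|\le\tfrac12+2\Delta<1\qquad(k\le p).$$

The left-hand side is an integer, so it vanishes, and the rounded assignment extends $u$. Some clause $A$ is thus false, which gives $b(A)\le2\Delta_1$ and $d\ge1-2\Delta$. Consequently, $z\ge n+1-3\Delta\ge n+\frac14$.

A type VI period now separates the two cases as in Step 4 of Prop. 5, with $n$ in place of $2W$. In both reductions, all numerators and denominators are polynomially bounded. □
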